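# A short proof of strong convergence for an inertial projection and contraction method, with a corrected parameter condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Jolaoso and Aphane stated a strong convergence theorem for an inertial viscosity method in real Hilbert spaces. The method seeks a fixed point of a strict pseudocontraction that also solves a variational inequality with a Lipschitz, pseudomonotone and weakly sequentially continuous operator. Their proof tacitly keeps two relaxation weights away from zero, and we show that the theorem is false with no restriction on these weights. We prove it under their stated hypotheses and one condition weaker than the tacit one: the viscosity parameter, divided by the product of the two weights, tends to zero. If this ratio has a finite or infinite limit, the condition is also necessary for convergence on all admissible problems. The proof is self-contained. It needs neither a preliminary bound on the iterates nor a lemma on recursive real sequences.

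**MSC:** 65K15; 47J25; 47J20; 47H09

**Keywords:** Variational inequality; Pseudomonotone operator; Strict pseudocontraction; Projection and contraction method; Viscosity approximation

## 1 Introduction

Consider a real Hilbert space $H$, a nonempty closed convex set $C\subset H$ and an operator $A:H\to H$. The associated variational inequality asks for a point $p\in C$ with

$$\langle Ap,y-p\rangle\ge 0\qquad\forall y\in C. \tag{1.1}$$

Its solutions form the set $VI(C,A)$. Given also a mapping $T:H\to H$ with fixed point set $F(T)$, we seek a point of $Sol:=VI(C,A)\cap F(T)$.

Korpelevich's extragradient method [8] for (1.1) projects onto $C$ twice in each iteration. He's projection and contraction method [6] replaces the second projection by an explicit step, and Dong et al. [5] added inertia to it. Jolaoso and Aphane [7] combined the inertial method with a line search and Moudafi's viscosity approximation [10]. Their update is

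$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\tau_n\bigl(\delta_nz_n+(1-\delta_n)Tz_n\bigr),\qquad \tau_n:=1-\alpha_n-\beta_n,$$

where $f$ is a contraction and $z_n$ comes from an inertial projection and contraction step. Theorem 3.7 of [7] asserts that $x_n$ converges strongly to the point $\bar x=P_{Sol}f(\bar x)$.

That statement lacks a hypothesis. The derivations of (3.16) and (3.18) in [7] discard a factor $\tau_n$, and the latter also discards a factor $1-\delta_n$. They thus presuppose

$$\liminf_{n\to\infty}\tau_n(1-\delta_n)>0, \tag{1.2}$$

which is not among the assumptions. Example 4.1 below shows that the theorem as printed is false. We prove it under the condition

$$\lim_{n\to\infty}\frac{\alpha_n}{\tau_n(1-\delta_n)}=0. \tag{1.3}$$

Since $\alpha_n\to0$, this follows from (1.2), and it also allows both weights to vanish. No other hypothesis is added.

Proofs of results of this type usually have three stages. One bounds the iterates, derives a recursion for $\|x_n-\bar x\|^2$, and applies a lemma on real sequences. In [7] the last stage uses a lemma of Xu's type [15] together with Maingé's lemma [9], and the weak limit argument is needed in each of two cases. The lemma of Saejung and Yotkaew [11] merges the cases; Tan and Qin [13] use it for a related inertial method. The most economical version we know is due to Sulaver [12, Lemmas 2.1 and 2.2], for equilibrium iterations without inertia. It has the same three stages, but needs only one recursion for the squared distance, in which the residual is divided by $\alpha_n$. Ratio conditions like (1.3), and their sharpness, also appear in [12, Theorem 4.1 and Proposition 5.5].

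Here the three stages are replaced by one inequality, (3.8), for the unsquared distance. We examine only the steps that fail to divide $\|x_n-\bar x\|$ by at least $1+c\alpha_n$, for a fixed $c>0$. Along those steps, (3.8) gives in turn boundedness, vanishing residuals and convergence. All other steps decrease the distance by definition. We also shorten the identification of weak limits. The usual argument, found in [7, 13, 14], perturbs a test point by small multiples of vectors such as $Ay_n/\|Ay_n\|^2$. We use one fixed point on a line segment instead.

## 2 Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive and satisfies

$$\langle x-P_Kx,\,y-P_Kx\rangle\le0\qquad\forall x\in H,\ y\in K. \tag{2.1}$$

Beyond this, we use only Banach's contraction principle and three textbook facts: bounded sequences in $H$ have weakly convergent subsequences, weakly convergent sequences are bounded, and closed convex sets are weakly closed.

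**Definition 2.1** An operator $G:H\to H$ is *pseudomonotone* if $\langle Gx,y-x\rangle\ge0$ implies $\langle Gy,y-x\rangle\ge0$ for all $x,y\in H$. A mapping $T:H\to H$ is a *$\kappa$-strict pseudocontraction*, where $0\le\kappa<1$, if $B:=I-T$ satisfies

$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|Bx-By\|^2\qquad\forall x,y\in H.$$

Substituting $T=I-B$ and expanding the left side gives the familiar equivalent form [2]

$$(1-\kappa)\|Bx-By\|^2\le2\langle Bx-By,x-y\rangle. \tag{2.2}$$

In particular, $B$ is Lipschitz continuous and monotone, hence pseudomonotone.

The next lemma is Minty's classical argument (see [4]).

**Lemma 2.2** *Let $K\subset H$ be closed and convex, and let $G:H\to H$ be continuous and pseudomonotone.*

(i) *If $p,y\in K$ and $\langle Gp,y-p\rangle<0$, then there is $t\in(0,1)$ such that $v=p+t(y-p)$ satisfies $\langle Gv,p-v\rangle>0$.*

(ii) *The set $VI(K,G)$ is closed and convex.*

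*Proof* We have $\langle Gv,p-v\rangle=-t\langle Gv,y-p\rangle$, which is positive for small $t>0$ by continuity. This proves (i). Consequently

$$VI(K,G)=\{p\in K:\langle Gv,p-v\rangle\le0\ \ \forall v\in K\},$$

where pseudomonotonicity gives "$\subset$" and (i) gives "$\supset$". The right side is closed and convex. □

## 3 Main results

We work under the hypotheses of [7].

**Assumption 3.1**

A. $C$ is a nonempty closed convex subset of the real Hilbert space $H$.

B. $A:H\to H$ is pseudomonotone and $L$-Lipschitz, and $v_n\rightharpoonup v$ implies $Av_n\rightharpoonup Av$.

C. $T:H\to H$ is a $\kappa$-strict pseudocontraction. We write $B=I-T$.

D. $Sol\ne\emptyset$.

E. $f:H\to H$ is Lipschitz with constant $\rho\in(0,1)$.

F. The parameters satisfy:

- $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- $a<\beta_n<1-\alpha_n$ for some $a>0$, so that $\tau_n=1-\alpha_n-\beta_n\in(0,1)$;
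- $\{\theta_n\}$ is nonnegative and bounded, and $\varepsilon_n:=\theta_n\|x_n-x_{n-1}\|/\alpha_n\to0$;
- $\delta_n\in(0,1)$ and $\liminf_n(\delta_n-\kappa)>0$.

Since $F(T)=VI(H,B)$, Lemma 2.2 shows that $Sol$ is closed and convex. Hence $P_{Sol}f$ is a well-defined contraction, and it has a unique fixed point $\bar x$.

**Algorithm 3.2** ([7, Algorithm 3.3])

**Initialization:** Fix $\gamma\in(0,2)$, $\sigma>0$, $l,\mu\in(0,1)$ and $x_0,x_1\in H$. For $n=1,2,\dots$ perform the following steps.

**Step 1:** Put

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n=P_C(w_n-\lambda_nAw_n),\qquad r_n=w_n-y_n,$$

where $\lambda_n$ is the first of the trial values $\sigma,\sigma l,\sigma l^2,\dots$ for which

$$\lambda_n\|Aw_n-Ay_n\|\le\mu\|r_n\|. \tag{3.1}$$

**Step 2:** Put $d_n=r_n-\lambda_n(Aw_n-Ay_n)$ and $\xi_n=\langle r_n,d_n\rangle/\|d_n\|^2$, with $\xi_n=0$ if $d_n=0$. Then put

$$z_n=w_n-\gamma\xi_nd_n,\qquad u_n=z_n-(1-\delta_n)Bz_n,\qquad x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\tau_nu_n. \tag{3.2}$$

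*Remark 3.3* In [7] the algorithm stops if $y_n=w_n$. Such a point solves (1.1) but need not be fixed by $T$, so we let the iteration continue. Every infinite sequence generated by the original algorithm is also generated by Algorithm 3.2.

Any trial value not exceeding $\mu/L$ passes the test (3.1). The line search therefore terminates, and

$$\lambda_n\ge\min\{\sigma,\mu l/L\}>0,\qquad\|r_n-d_n\|\le\mu\|r_n\|. \tag{3.3}$$

Moreover, $w_n-\lambda_nAw_n-y_n=d_n-\lambda_nAy_n$, so (2.1) gives

$$\langle d_n,y-y_n\rangle\le\lambda_n\langle Ay_n,y-y_n\rangle\qquad\forall y\in C. \tag{3.4}$$

Two lemmas precede the theorem. The first is the usual descent estimate for this method (compare [6, 7]), obtained here from Pythagoras' theorem.

**Lemma 3.4** *Let Assumption 3.1 hold, and put $\nu=\gamma(2-\gamma)(1-\mu^2)>0$. Then $\|z_n-w_n\|\le\gamma\|r_n\|$ and*

$$\nu\|r_n\|^2+(1-\delta_n)(\delta_n-\kappa)\|Bz_n\|^2\le\|w_n-\bar x\|^2-\|u_n-\bar x\|^2. \tag{3.5}$$

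*Proof* The vector $h_n=\xi_nd_n$ is the orthogonal projection of $r_n$ onto $\mathbb Rd_n$. Thus $\|r_n-h_n\|\le\|r_n-d_n\|\le\mu\|r_n\|$, and Pythagoras' theorem gives

$$(1-\mu^2)\|r_n\|^2\le\|h_n\|^2\le\|r_n\|^2. \tag{3.6}$$

This proves the first assertion. Also $\xi_n\ge0$, because $\langle r_n,d_n\rangle\ge(1-\mu)\|r_n\|^2$ by (3.3).

Since $\langle A\bar x,y_n-\bar x\rangle\ge0$, pseudomonotonicity gives $\langle Ay_n,y_n-\bar x\rangle\ge0$. By (3.4), $\langle h_n,y_n-\bar x\rangle\ge0$, that is, $\langle h_n,w_n-\bar x\rangle\ge\langle h_n,r_n\rangle=\|h_n\|^2$. Expanding the square and using (3.6), we get

$$\|z_n-\bar x\|^2\le\|w_n-\bar x\|^2-\gamma(2-\gamma)\|h_n\|^2\le\|w_n-\bar x\|^2-\nu\|r_n\|^2.$$

Likewise, (2.2) and $B\bar x=0$ give $2\langle Bz_n,z_n-\bar x\rangle\ge(1-\kappa)\|Bz_n\|^2$, whence

$$\|u_n-\bar x\|^2\le\|z_n-\bar x\|^2-(1-\delta_n)(\delta_n-\kappa)\|Bz_n\|^2.$$

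The last two estimates together give (3.5). □

**Lemma 3.5** *Let Assumption 3.1 hold. If $w_n\rightharpoonup p$, $r_n\to0$ and $Bz_n\to0$ along a subsequence, then $p\in Sol$.*

*Proof* All limits are taken along the subsequence. We have $y_n\rightharpoonup p$, so $p\in C$. By (3.3) and Lemma 3.4, $d_n\to0$ and $z_n\rightharpoonup p$. Passing to the limit in (2.2) for the pair $z_n,p$ gives $(1-\kappa)\|Bp\|^2\le0$. Hence $p\in F(T)$.

Suppose that $\langle Ap,y-p\rangle<0$ for some $y\in C$, and take $v=p+t(y-p)$ from Lemma 2.2(i). Eventually $\langle Av,y_n-v\rangle>0$, and then $\langle Ay_n,y_n-v\rangle\ge0$ by pseudomonotonicity. With (3.4) and (3.3), this gives

$$\langle Ay_n,y-v\rangle\ge\langle Ay_n,y-y_n\rangle\ge\lambda_n^{-1}\langle d_n,y-y_n\rangle\to0.$$

Since $Ay_n\rightharpoonup Ap$, the left side tends to $(1-t)\langle Ap,y-p\rangle<0$, a contradiction. Hence $p\in VI(C,A)$. □

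**Theorem 3.6** *Under Assumption 3.1 and condition (1.3), the sequence $\{x_n\}$ of Algorithm 3.2 converges strongly to the point $\bar x=P_{Sol}f(\bar x)$. In particular, this holds under Assumption 3.1 and (1.2).*

*Proof* Put

$$s_n=\|x_n-\bar x\|,\qquad D_n=\|w_n-\bar x\|-\|u_n-\bar x\|,\qquad g=f(\bar x)-\bar x,\qquad c=\frac{1-\rho}2.$$

Ignoring finitely many indices, we may assume that $\delta_n-\kappa\ge\eta$ for some $\eta>0$. Then $D_n\ge0$ by (3.5). From (3.2),

$$x_{n+1}-\bar x-\alpha_ng=\alpha_n\bigl(f(x_n)-f(\bar x)\bigr)+\beta_n(x_n-\bar x)+\tau_n(u_n-\bar x).$$

Since $\|u_n-\bar x\|\le s_n+\alpha_n\varepsilon_n-D_n$, the triangle inequality yields

$$\|x_{n+1}-\bar x-\alpha_ng\|\le(1-2c\alpha_n)s_n+\alpha_n\varepsilon_n-\tau_nD_n. \tag{3.7}$$

Consider the set

$$J=\Bigl\{n:\ s_{n+1}>\frac{s_n}{1+c\alpha_n}\Bigr\}.$$

For $n\in J$ we have $s_{n+1}>0$ and $(1-2c\alpha_n)s_n\le(1-c\alpha_n)s_{n+1}$. By the Cauchy–Schwarz inequality, the left side of (3.7) is at least $s_{n+1}-\alpha_n\langle g,x_{n+1}-\bar x\rangle/s_{n+1}$. Inserting both bounds in (3.7) and dividing by $\alpha_n$, we obtain

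$$c\,s_{n+1}+\frac{\tau_n}{\alpha_n}D_n\le\varepsilon_n+\frac{\langle g,x_{n+1}-\bar x\rangle}{s_{n+1}}\qquad\forall n\in J. \tag{3.8}$$

If $J$ is finite, then $s_{n+1}\le s_N/\prod_{k=N}^n(1+c\alpha_k)$ for some $N$ and all $n\ge N$. Since $\sum_k\alpha_k=\infty$, we get $s_n\to0$. So let $J$ be infinite. In the next two paragraphs, all bounds and limits are taken along $J$.

The right side of (3.8) is at most $\varepsilon_n+\|g\|$. Hence $s_{n+1}$ is bounded, and so are $s_n\le2s_{n+1}$, $w_n$ and $f(x_n)$. For the same reason $D_n=O(\alpha_n/\tau_n)$, which is $o(1-\delta_n)$ by (1.3). Now (3.5) gives

$$\nu\|r_n\|^2+\eta(1-\delta_n)\|Bz_n\|^2\le2\|w_n-\bar x\|D_n=o(1-\delta_n),$$

so $r_n\to0$ and $Bz_n\to0$. Consequently $\|u_n-w_n\|\le\|Bz_n\|+\gamma\|r_n\|\to0$, and

$$x_{n+1}-w_n=\alpha_n\bigl(f(x_n)-w_n\bigr)+\beta_n(x_n-w_n)+\tau_n(u_n-w_n)\to0.$$

By Lemma 3.5, every weak subsequential limit $p$ of the bounded sequence $\{x_{n+1}\}_{n\in J}$ lies in $Sol$, and so satisfies $\langle g,p-\bar x\rangle\le0$ by (2.1). Thus $\limsup\langle g,x_{n+1}-\bar x\rangle\le0$. But (3.8) implies

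$$c\,s_{n+1}^2\le\varepsilon_ns_{n+1}+\langle g,x_{n+1}-\bar x\rangle,$$

so $s_{n+1}\to0$ along $J$.

Finally, for arbitrary large $n$, let $m$ be the largest element of $J$ with $m\le n$. Steps outside $J$ do not increase the distance to $\bar x$, so $s_{n+1}\le s_{m+1}$. Since $m\to\infty$ as $n\to\infty$, we conclude that $s_n\to0$. □

*Remark 3.7*

(a) Condition (1.3) is strictly weaker than (1.2). For instance, it admits $\alpha_n=1/(n+8)$ and $\tau_n=1-\delta_n=\alpha_n^{1/3}$.

(b) Several ingredients have earlier sources. Returning to the last exceptional index is Maingé's device [9]. Comparing a residual with $\alpha_n$ is done in [12]. The unsquared decrement $D_n$ is the quantity used to define strongly nonexpansive and strongly quasinonexpansive mappings [1, 3]. The simplification comes from pairing the unsquared estimate (3.7) with the threshold $1+c\alpha_n$. The right side of (3.8) is then bounded above before anything is known about the iterates, while its left side controls both the distance and the residuals.

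## 4 A counterexample

We show that (1.3) cannot be omitted. For related failures of other anchored iterations with vanishing relaxation weights, see Wang [16] and [12, Proposition 5.5].

*Example 4.1* Let $\alpha_n,\beta_n,\delta_n$ be any sequences as in Assumption 3.1(F) for which, with some $M>0$,

$$\tau_n(1-\delta_n)\le M\alpha_n\qquad\forall n\ge1. \tag{4.1}$$

Take $H=C=\mathbb R^2$, write $x=(x',x'')$, and set

$$Ax=Tx=(0,x''),\qquad f\equiv(1,1),\qquad\theta_n=0,\qquad\sigma=\mu=l=\tfrac12,\qquad\gamma=1,\qquad x_0=x_1=(1,1).$$

The map $A=T$ is an orthogonal projection, so it is monotone, nonexpansive and weakly continuous. We have $VI(C,A)=\{x''=0\}$ and $F(T)=\{x'=0\}$. Thus $Sol=\{0\}$, and Assumption 3.1 holds.

The line search accepts $\lambda_n=\frac12$, and direct substitution gives $z_n=y_n=(x_n',x_n''/2)$ and $u_n=(\delta_nx_n',x_n''/2)$. Hence

$$x_{n+1}'=\alpha_n+\bigl(1-\alpha_n-\tau_n(1-\delta_n)\bigr)x_n',\qquad x_{n+1}''=\alpha_n+\Bigl(\beta_n+\frac{\tau_n}2\Bigr)x_n''.$$

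The second recursion shows that $x_n''>0$ for all $n$. So $y_n\ne w_n$, and the stopping test of [7] is never met. In the first recursion, the coefficient of $x_n'$ equals $\beta_n+\tau_n\delta_n>0$. If $(1+M)x_n'\ge1$, then (4.1) gives

$$(1+M)x_{n+1}'\ge1+M\alpha_n-\tau_n(1-\delta_n)\ge1.$$

By induction, $x_n'\ge1/(1+M)$ for all $n$. Therefore $\{x_n\}$ does not converge to the only point of $Sol$.

Either weight alone can cause the failure. With $\kappa=0$ and $\alpha_n=1/(n+4)$, both of the following choices satisfy Assumption 3.1(F) and (4.1):

- $\beta_n=\frac12$ and $\delta_n=1-\alpha_n$, with $M=1$;
- $\beta_n=\frac{n+1}{n+4}$ and $\delta_n=\frac{2n}{4n+1}$, with $M=2$. These sequences are used, for other operators, in [7, Example 4.2].

*Remark 4.2* Condition (4.1) holds for some $M$ exactly when the ratio in (1.3) has a positive lower limit. Hence, among parameter sequences for which this ratio has a limit in $[0,\infty]$, the conclusion of [7, Theorem 3.7] holds for all admissible problems if and only if (1.3) holds. We do not claim necessity when the ratio has no limit.

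## 5 Conclusion

The convergence theorem of Jolaoso and Aphane is false as printed. It becomes true once (1.3) is added, and this condition is weaker than the one implicit in their argument. The proof consists of a descent estimate, a segment argument for weak limits, and inequality (3.8). That inequality takes the place of the boundedness lemma, the recursion for the squared distance and the lemmas on real sequences used in earlier proofs.
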